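# What Weak Devices Cost

Claude

*Autonomous unpublished manuscript*

## Optimal Resilient Learning from a Few Partial Derivatives per Participant

## Abstract

A handheld device can evaluate only a few partial derivatives before it leaves the training. We determine how accurately a large crowd of $n$ such devices can learn when a fraction $\alpha$ is faulty and the data are partitioned arbitrarily. With $b$ partial derivatives per device in dimension $d$, the optimal squared gradient norm has order

$$\alpha\Big(\sigma^2+\frac{d\delta^2}{b}\Big)\ \text{ under Byzantine faults},\qquad \alpha\Big(\sigma^2+\frac{d\delta^2}{b\min\{b,\log n\}}\Big)\ \text{ under data poisoning}.$$

Here $\delta$ bounds the dispersion of one partial derivative, and $\sigma$ bounds the heterogeneity in any direction. For unequal devices, an explicit convex program gives the error. It weights each device by the square root of its effective power, up to a cap. The optimal defense against poisoning is a classical statistic whose expectation is the amplitude of a quantum algorithm. This reflects a general principle: for every finite task, Byzantine resilience is governed by decision trees of depth $b$, and resilience to poisoning by bounded polynomials of degree $b$. Some tasks therefore need $O(1)$ partial derivatives per device against poisoning, but almost $d$ against Byzantine faults.

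## 1 Introduction

Much of the data used in machine learning sits on phones, which are slow, run on batteries and may be compromised. The HGO algorithm [1] lets such devices participate by asking each for only as many partial derivatives as it can afford. Its analysis suggests a dilemma: dropping weak devices loses their data, while keeping them seems to reduce the tolerance to faults. The evidence is a sufficient condition for one algorithm to converge, and the authors ask which profile of computing power a target accuracy actually requires.

The optimality theory of resilient optimization [11, 13, 21] does not answer this question, because its workers compute full gradients. We answer it for large crowds. In this regime sampling noise can be averaged away, and what remains is an *error floor* caused by the faults.

**Summary of Key Contributions:**

1. We bound the floor from above and below for every profile of budgets, with no assumption relating a device's power to its data (Theorems 1 and 2). The lower bound covers all adaptive randomized algorithms. With $f$ faults, the bounds match up to absolute constants if the $f$-th and $3f$-th largest budgets are comparable. They also match, for any profile, if the floor is at most a small multiple of $\sigma/\sqrt\alpha$.
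2. A budget $b$ is worth $b$ against Byzantine workers and $b\min\{b,\log n\}$ against poisoned ones. With one data point per device and $\delta=\sigma$, matching the robustness of full gradients takes $b\asymp d$ in the first case and $b\asymp\max\{\sqrt d,\,d/\log n\}$ in the second.
3. For any finite task with equal budgets, we characterize both floors within a factor of two by measures from query complexity (Theorem 3). This yields a separation of $O(1)$ versus $d^{1-\eta}$ in the required budget.

Section 2 gives the model and Section 3 the algorithm. Section 4 states the guarantees and discusses the trade-offs. Section 5 covers related work and Section 6 concludes. **Complete proofs are in the appendix.**

## 2 Preliminaries

For $u\in\mathbb R^n$, write $\bar u=\frac1n\sum_iu_i$ and $\mathrm{sd}(u)^2=\frac1n\sum_i(u_i-\bar u)^2$. The letter $C$ denotes sufficiently large absolute constants.

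### 2.1 Model setting

A trusted server coordinates $n$ workers. Worker $i$ holds a list $\mathcal S_i$ of $s$ data points. The loss $l(w,x)$ is differentiable in $w\in\mathbb R^d$, and $\mathcal L_i(w)=\frac1s\sum_{x\in\mathcal S_i}l(w,x)$.

An unknown set of at most $f$ workers, fixed before the execution, is faulty. We assume $0<\alpha:=f/n\le1/4$ and consider two models.

- **Byzantine workers** answer arbitrarily, knowing all data and all previous messages.
- **Poisoned workers** hold arbitrary data, chosen before the execution, and follow the protocol.

Let $\mathcal C$ be the set of correct workers. The goal is to minimize $\mathcal L=\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\mathcal L_i$, whose infimum is $\mathcal L^*$.

### 2.2 Computational heterogeneity

A *query* specifies a parameter $w$, the index of a local data point $x$, and a coordinate $j$. Its true answer is $\partial_jl(w,x)$. Worker $i$ answers at most $b_i$ queries during the whole training, where $b_1\ge\dots\ge b_n\ge1$ are known. In the terms of [1], $b_i$ is the worker's computation rate times its time online.

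For an integer *depth* $D\ge1$, define

$$D_i=\min\{b_i,D\},\qquad \beta_i=b_iD_i.$$

We call $\beta_i$ the *effective power* of worker $i$.

### 2.3 Robust aggregation

Our aggregation averages scores. Let $\phi(y)=\dfrac{1+\mathrm iy/(2D)}{1-\mathrm iy/(2D)}$, a complex number of modulus one.

**Definition 1.** The score of depth $D$ is

$$S_D(y_1,\dots,y_D)=\operatorname{Im}\sum_{r=1}^D2^{r-1}(-1)^{D-r}\sum_{\substack{k_1+\dots+k_r=D\\k_1,\dots,k_r\ge1}}\ \prod_{a=1}^r\phi(y_a)^{k_a}.$$

For example, $S_1(y)=y/(1+y^2/4)$ is a bounded influence function. Deeper scores can be large, so a Byzantine worker could exploit them. Lemma 2 shows that a poisoned worker cannot.

### 2.4 Assumptions

**Assumption 1 (Smoothness).** $\nabla\mathcal L$ is $L$-Lipschitz, and $\mathcal L(0)-\mathcal L^*\le F_0$.

**Assumption 2 (Strong convexity, used only where stated).** $\mathcal L$ is $\mu$-strongly convex, with $0<\mu\le L$.

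**Assumption 3 (Coordinate dispersion).** For all $w$ and $j$,
$$\frac1{|\mathcal C|s}\sum_{i\in\mathcal C}\sum_{x\in\mathcal S_i}\big(\partial_jl(w,x)-\partial_j\mathcal L(w)\big)^2\le\delta^2.$$

**Assumption 4 (Directional heterogeneity).** For all $w$ and all unit vectors $v$,
$$\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\langle v,\nabla\mathcal L_i(w)-\nabla\mathcal L(w)\rangle^2\le\sigma^2.$$

Set $G=\sqrt d\,\delta$. Assumption 3 implies Assumption 4 with $\sigma=G$, so we take $0<\sigma\le G$. Both assumptions bound only averages over workers. All the unusual data may therefore sit on the weakest devices.

## 3 Our Algorithm, and its Weights

For $1\le K\le n$, define

$$\mathcal E_K(D)=\sqrt\alpha\,\sigma+\min_{u\in\mathbb R^n,\ \bar u=1}\left\{\sigma\,\mathrm{sd}(u)+\sqrt\alpha\,G\max_i\frac{|u_i|}{\sqrt{\min\{\beta_i,\beta_K\}}}\right\}.\tag1$$

The first term is the floor for full gradients. The second is the bias caused by weighting workers unequally. The third is the damage that faulty workers can hide behind weak ones.

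**Lemma 1 (Square-root weights).** *The minimum in (1) is attained by weights*
$$u_i=\min\{\kappa\sqrt{\beta_i},\,U\},\qquad u_1=\dots=u_K=U,$$
*and equals $\sigma\,\mathrm{sd}(u)+\sqrt\alpha\,G\kappa$. Moreover:*

*(a) $\mathcal E_f\le\mathcal E_{3f}\le(b_f/b_{3f})\,\mathcal E_f$;*

*(b) if $\mathcal E_f\le\sigma/(14\sqrt\alpha)$, then $\mathcal E_{3f}\le8\mathcal E_f$.*

For $T$ iterations and failure probability $p$, set

$$J=\Big\lceil20\ln\frac{b_1}{\sqrt\alpha}\Big\rceil,\qquad N_0=\Big\lceil50\ln\frac{2dT}p\Big\rceil,\qquad N=\Big\lceil\frac{200\cdot9^D}{\alpha^2}\ln\frac{4\cdot5^dJT}p\Big\rceil.$$

A *draw* picks a uniformly random worker. Draws are made one after another. A worker drawn before is not contacted again, and its answer or score is recorded as zero. Every budget is thus respected.

> **Algorithm 1**
>
> **Parameter Server**
>
> **Input:** depth $D$; $\mathcal E=\mathcal E_{3f}(D)$ and its weights $u$; a $\frac12$-net $\mathcal V$ of the unit sphere with $|\mathcal V|\le5^d$.
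>
> Set $w_1=0$. For $k=1,\dots,T$, with all queries made at $w_k$:
>
> 1. For each $j$, make $N_0$ draws, and ask each for coordinate $j$ at a uniform data point. Let $c_j$ be the median.
> 2. Set $R=3G$, and $\theta_v=\langle v,c\rangle$ for all $v\in\mathcal V$.
> 3. While $R>100\mathcal E$, run a *round* with $\lambda=4.5\alpha/R$:
>    - Make $N$ draws. Send a drawn worker $i$ a total of $D_i$ blocks of $\ell_i=\lfloor b_i/D_i\rfloor$ queries, with independent uniform data points and coordinates.
>    - From block $a$, form $\xi_a=c+\frac d{\ell_i}\sum(\text{answer}-c_j)e_j$, summing over its queries.
>    - For each $v$, give the draw the score $S_{D_i}(Y_1,\dots,Y_{D_i})$, where $Y_a=\lambda u_i(\langle v,\xi_a\rangle-\theta_v)$.
>    - Raise each $\theta_v$ by $R/20$ if its average score is positive, and lower it by $R/20$ otherwise. Then replace $R$ by $0.95R$.
> 4. Let $\hat g_k$ minimize $g\mapsto\max_{v\in\mathcal V}|\langle v,g\rangle-\theta_v|$. Set $w_{k+1}=w_k-\hat g_k/L$.
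>
> **Honest Worker:** return the requested partial derivatives.

**Time complexity.** The net makes the server's work exponential in $d$. Against Byzantine faults this can be avoided.

**Proposition 1.** *There is an absolute integer $A$ with the following property. If $n\ge Af$ and $\alpha^2n\ge CTJd\ln(2dJT/p)$, then a polynomial-time server attains the guarantees of Theorem 1 below against Byzantine workers, with $\mathcal E$ replaced by $C\mathcal E_{Af}(1)$.*

## 4 Theoretical Guarantees

### 4.1 Convergence analysis

Let $\chi_D(a)=\sin\big(2D\arctan\frac a{2D}\big)$.

**Lemma 2.** *We have $|S_D|\le3^{D-1}$. Let $Y_1,\dots,Y_D$ be independent copies of a finitely supported real variable $Y$, and let $\psi=\mathbb E\,S_D(Y_1,\dots,Y_D)$. Then $|\psi|\le1$, and for all $|a|\le3/2$,*

$$\big|\psi-\chi_D(a)-\chi_D'(a)(\mathbb EY-a)\big|\le5\Big((\mathbb EY-a)^2+\frac{\operatorname{Var}Y}{D^2}\Big).\tag2$$

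Averaging $D$ samples would divide the variance by $D$. The score divides its effect by $D^2$, while the expected influence of any data set stays at most one.

**Theorem 1 (Upper bound).** *Suppose that Assumptions 1, 3 and 4 hold. Take $D=1$ against Byzantine workers, or any $D\ge1$ against poisoned workers. Let $\mathcal E=\mathcal E_{3f}(D)$, and suppose that*

$$\alpha^3n\ge C\,9^D\,TJd\ln(2dJT/p).\tag3$$

*With probability at least $1-p$, the iterate $\hat w$ with the smallest $\|\hat g_k\|$ satisfies*
$$\|\nabla\mathcal L(\hat w)\|\le\sqrt{2LF_0/T}+1200\,\mathcal E,$$
*and, under Assumption 2,*
$$\mathcal L(w_{T+1})-\mathcal L^*\le(1-\mu/L)^TF_0+\frac{(400\,\mathcal E)^2}{2\mu}.$$

*Proof (sketch).* If $\theta_v$ is off by $0.9R$ or more, the correct workers move the average score by more than $1.3\alpha$ in the right direction. Faulty workers move its expectation by at most $\alpha$. Each round therefore shrinks the uncertainty. See Appendix A.3. □

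Let $D^*=1$ for Byzantine workers and $D^*=\lceil\ln n\rceil$ for poisoned workers.

**Theorem 2 (Lower bound).** *Let $\mathcal E=\mathcal E_f(D^*)$. Suppose that $f\ge Cd^2D^*$, $s\ge\max\{b_1/d,\ \delta^2/\sigma^2\}$ and $\mu F_0\ge\mathcal E^2$. For every adaptive randomized algorithm, there is an instance satisfying Assumptions 1–4 on which, with probability at least $1/3$, the output satisfies*
$$\|\nabla\mathcal L(\hat w)\|=\sqrt{2\mu(\mathcal L(\hat w)-\mathcal L^*)}\ \ge\ \mathcal E/500.$$

*Proof (sketch).* The dual of (1) assigns a shift to each worker's data. We carry this shift in rare large entries, which a weak worker seldom reads. Faulty workers then make shifted and unshifted data look alike. See Appendix A.5. □

When $b_1\le d$ and $\delta\le\sigma$, one data point per worker suffices. The loss of accuracy then comes entirely from partial gradients, with no mini-batch noise.

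**Corollary 1.** *Assume the hypotheses of Theorem 2, and suppose that $\alpha^3\sqrt n\ge CTJd\ln(20dJT)$ for some $T\ge LF_0/\mathcal E^2$. Then the smallest gradient norm that can be guaranteed with probability $9/10$ lies between $\mathcal E_f(D^*)/500$ and $C\mathcal E_{3f}(D^*)$.*

*Proof.* Apply Theorem 1 with $D=\lceil D^*/5\rceil$. Then $9^D\le9\sqrt n$, so (3) holds. Also $\mathcal E_{3f}(D)\le\sqrt5\,\mathcal E_{3f}(D^*)$. □

Under strong convexity, the same argument applies to $\sqrt{2\mu(\mathcal L-\mathcal L^*)}$, and $T\ge(L/\mu)\ln(\mu F_0/\mathcal E^2)$ suffices. For equal budgets, $u=\mathbf1$ is optimal, which gives the two rates in the abstract.

### 4.2 The floor of an arbitrary task

Consider now finitely many possible queries and answers. A worker's *table* lists its answers to all queries. Each worker has budget $b$ and is independently faulty with probability $\alpha$. Correct tables are i.i.d. from an unknown law $P$ in a known finite family. Poisoned tables are arbitrary.

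The server wants a vector $w^*(P)$, such as the minimizer of the population loss. The *floor* is the infimum of the Euclidean errors that it can guarantee with probability tending to one as $n\to\infty$.

A function of a table has *degree at most $b$* if it is a sum of functions that each read at most $b$ entries. Define
$$\mathrm{adv}_b(P,Q)=\max_H\,(\mathbb E_PH-\mathbb E_QH).$$
For Byzantine workers, $H$ ranges over $\{0,1\}$-valued decision trees of depth $b$. For poisoned workers, it ranges over $[0,1]$-valued functions of degree at most $b$.

**Theorem 3.** *In both fault models, the floor lies in $[\omega/2,\omega]$, where*
$$\omega=\max\Big\{\|w^*(P)-w^*(Q)\|:\ \mathrm{adv}_b(P,Q)\le\frac\alpha{1-\alpha}\Big\}.$$

**Corollary 2.** *Fix $\alpha$ and $\eta>0$. There is a constant $b_0$ such that, for infinitely many $d$, some family of two laws on $\{0,1\}^d$ has the following properties. The loss is $\frac12\|w-x\|^2$, with one data point per worker.*

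- *Under poisoning, $\mathrm{poly}(d)$ workers with budget $b_0$ find the exact population minimizer with probability at least $9/10$.*
- *Under Byzantine faults, every budget $b\le d^{1-\eta}$ leaves a floor of at least $\alpha/4$.*

### 4.3 Discussing the trade-offs

#### 4.3.1 Target accuracy vs hardware profile

Let $\sqrt\alpha\,\sigma\le\varepsilon\le\sigma/2$. Up to constants, a large crowd reaches accuracy $\varepsilon$ exactly when **all but a fraction $\varepsilon^2/\sigma^2$ of its devices have effective power at least $\alpha d\delta^2/\varepsilon^2$.**

Indeed, equal weights on these devices give $\mathcal E_{3f}\le4\varepsilon$. Conversely, suppose that $\mathcal E_f\le\varepsilon$. By Chebyshev's inequality, all but a fraction $4\varepsilon^2/\sigma^2$ of the optimal weights are at least $1/2$. The corresponding workers have $\beta_i\ge\alpha G^2/(4\varepsilon^2)$.

#### 4.3.2 Data heterogeneity vs a powerful minority

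In fault-free experiments on homogeneous data, [1] found that 10% powerful devices did almost as well as 100%. Suppose that a tenth of the workers, numbering at least $3f$, have power $\beta_1$. Using only them gives
$$\mathcal E_{3f}\le4\sigma+10G\sqrt{\alpha/\beta_1}.$$
The effect thus survives faults when $\sigma$ is small. By Section 4.3.1, it disappears for targets well below $\sigma$.

#### 4.3.3 Number of devices vs their power

At a fixed $\alpha$, adding identical weak devices does not lower the Byzantine floor. It does lower the squared poisoning floor, whose budget term falls as $1/\log n$ until $n$ is exponential in $b$.

## 5 Related Work

The heterogeneity floor for full gradients appears in [13], and aggregation rules controlled by the largest covariance eigenvalue appear in [2]. Oracle complexity with full gradients is studied in [21]. The role of batch size is studied in [19, 24], and that of unequal batches from a common Gaussian law in [18]. Weighting under unequal corruption probabilities is studied in [7].

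The closest results on partial observations are those of Hu and Reingold [12] and Ma et al. [17], on robust mean estimation with missing coordinates. For equal budgets, a common mean and $\delta=\sigma$, the upper bound of [12] already gives the Byzantine order $\alpha d\sigma^2/b$. Proposition 1 borrows their idea of recentering and repeating. Our results add arbitrary partitions and profiles, lower bounds against adaptively chosen queries, and the faster poisoning rate.

Farhadkhani et al. [11] argue that Byzantine defenses are optimal against poisoning as well. Their stochastic lower bound treats a poisoned worker's samples as an arbitrarily corrupted batch. When samples are drawn independently from a data set fixed in advance, Theorem 1 improves that term by a factor of order $\min\{b,\log n\}$, already for $d=1$. Boudou et al. [6] separate the two models through the stability of particular algorithms. Logarithmic gains from restricted contamination are known for Gaussian mean shifts [9, 14], where the noise law is prescribed. The quantity $b\min\{b,\log n\}$ also occurs in learning populations of coins [22].

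The unitary behind Lemma 2 and its approximate eigenvector come from the quantum mean estimator of Kothari and O'Donnell [15]. We turn them into a classical influence function. Moment matching is a standard lower-bound method [23]. Theorem 3 combines the modulus argument of [8] with two known dualities, which we reprove: coupling of random systems [16] and bounded indistinguishability [5].

## 6 Conclusion

Limited computation creates an error floor of its own. Formula (1) measures it, and shows how much weight each device should receive. The size of this floor depends on whether faulty devices can lie about their computations or only about their data.

Three questions remain. What is the optimal error for crowds too small to satisfy (3)? What is the exact floor when budgets drop sharply between ranks $f$ and $3f$ and Lemma 1(b) does not apply? Can the poisoning floor be reached in polynomial time?

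## References

[1] Anonymous. Democratizing machine learning: Resilient distributed learning with heterogeneous participants. Manuscript, 2021.

[2] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. On the privacy-robustness-utility trilemma in distributed learning. *ICML*, 2023.

[3] N. Bansal, M. Sinha. k-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021.

[4] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

[5] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[6] T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning. arXiv:2506.18020.

[7] S. Chaudhuri, J. Li, T. Courtade. Robust estimation under heterogeneous corruption rates. arXiv:2508.15051.

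[8] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.

[9] I. Diakonikolas, G. Iakovidis, D. Kane, T. Pittas. Efficient multivariate robust mean estimation under mean-shift contamination. 2025.

[10] I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*, 2020.

[11] S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot. On the relevance of Byzantine robust optimization against data poisoning. arXiv:2405.00491.

[12] L. Hu, O. Reingold. Robust mean estimation on highly incomplete data with arbitrary outliers. arXiv:2008.08071.

[13] S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.

[14] S. Kotekal, C. Gao. Optimal estimation of the null distribution in large-scale inference. 2024.

[15] R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.

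[16] D. Lanzenberger, U. Maurer. Coupling of random systems. *TCC*, 2020.

[17] T. Ma, K. Verchand, T. Berrett, T. Wang, R. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704.

[18] J. Ng, T. Berrett, Y. Yu. Federated differential privacy with batch contamination. arXiv:2611.23551.

[19] M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. *ITCS*, 2018.

[20] A. Sherstov, A. Storozhenko, P. Wu. An optimal separation of randomized and quantum query complexity. *STOC*, 2021.

[21] Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337.

[22] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

[23] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

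[24] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*, 2018.

## A Proofs of the theoretical results

### A.1 Proof of Lemma 1

Put $\beta_i'=\min\{\beta_i,\beta_K\}$. A minimizer $u^0$ exists by coercivity. Let $\kappa=\max_i|u_i^0|/\sqrt{\beta_i'}$. The vector $\kappa\sqrt{\beta'}$ has mean at least one. Hence some $U\in(0,\kappa\sqrt{\beta_K}]$ makes $u_i=\min\{\kappa\sqrt{\beta_i},U\}$ have mean one.

Whenever $u_i<U$, we have $u_i^0\le u_i$. Therefore
$$\sum_iu_i(u_i^0-u_i)=\sum_i(u_i-U)(u_i^0-u_i)\ge0,$$
which gives $\mathrm{sd}(u)\le\mathrm{sd}(u^0)$. Also $u_i\le\kappa\sqrt{\beta_i'}$. Neither term of the objective has increased, so $u$ is a minimizer and both terms are unchanged.

Part (a) follows from $1\le\beta_f/\beta_{3f}\le(b_f/b_{3f})^2$.

For (b), take these weights for $K=f$, and set $u_i'=\min\{u_i,u_{3f}\}$. Then $\mathrm{sd}(u')\le\mathrm{sd}(u)$ and $u_i'\le\kappa\sqrt{\min\{\beta_i,\beta_{3f}\}}$. By Cauchy–Schwarz,
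$$\overline{u'}\ge\frac1n\sum_{i>3f}u_i\ge1-3\alpha-\sqrt{3\alpha}\,\mathrm{sd}(u)\ge\frac14-\frac{\sqrt3}{14}\ge\frac18.$$
Substitute $u'/\overline{u'}$ in (1). □

### A.2 Proof of Lemma 2

There are $\binom{D-1}{r-1}$ compositions of $D$ into $r$ parts, so $|S_D|\le3^{D-1}$.

**A) The expectation is an amplitude.** Work in the complex $L^2$ space of the law of $Y$. Let $\Pi$ be the projection onto constants, and let $\Phi$ be multiplication by $\phi(Y)$. The operator $W=(2\Pi-I)\Phi$ is unitary.

In $\langle1,W^D1\rangle$, the leftmost reflection can be dropped because it fixes $1$. Expand the other $D-1$ reflections. Choosing $2\Pi$ in $r-1$ of them gives a term
$$2^{r-1}(-1)^{D-r}\prod_{a=1}^r\mathbb E\,\phi(Y)^{k_a}.$$
By independence, $\psi=\operatorname{Im}\langle1,W^D1\rangle$. Hence $|\psi|\le1$.

**B) An approximate eigenvector.** Set
$$z=\frac Y{2D},\quad m=\mathbb Ez,\quad V=\operatorname{Var}z,\quad \zeta=\frac{1+\mathrm im}{1-\mathrm im},\quad \eta=\frac{-\mathrm i(z-m)}{1-\mathrm im}.$$
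Then $\eta\perp1$, $\|\eta\|\le\sqrt V$, and $1+\eta=(1-\mathrm iz)/(1-\mathrm im)$. Thus $\Phi(1+\eta)=\zeta-\eta$ and $W(1+\eta)=\zeta+\eta$.

For the unitary $\tilde W=W/\zeta$, this reads $\tilde W(1+\eta)=1+\eta+\rho$, where $\rho=(\zeta^{-1}-1)\eta$. We have $\rho\perp1$ and $\|\rho\|\le2|m|\sqrt V$. Iterating gives

$$\tilde W^k1-1=\eta-\tilde W^k\eta+\sum_{t=0}^{k-1}\tilde W^t\rho.\tag4$$

For $k\le D$, it follows that $\|\tilde W^k1-1\|\le B:=2\sqrt V(1+D|m|)$. For any $\xi\perp1$, unitarity then yields
$$|\langle1,\tilde W^k\xi\rangle|=|\langle1-\tilde W^k1,\tilde W^k\xi\rangle|\le B\|\xi\|.$$
Taking the inner product of (4) with $1$, for $k=D$, we obtain
$$|\langle1,W^D1\rangle-\zeta^D|\le2V(1+D|m|)(1+2D|m|).$$
Since $\operatorname{Im}\zeta^D=\chi_D(\mathbb EY)$,

$$|\mathbb EY|\le3\quad\Longrightarrow\quad|\psi-\chi_D(\mathbb EY)|\le20V=5\operatorname{Var}Y/D^2.\tag5$$

**C) Linearization.** The function $\vartheta(a)=2D\arctan\frac a{2D}$ satisfies $0<\vartheta'\le1$ and $|\vartheta''|\le1/2$. On $[0,3/2]$, we also have $2\arctan(a/2)\le\vartheta(a)\le a<\pi/2$. Therefore $\chi_D$ is odd, and

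$$\chi_D'(0)=1,\quad|\chi_D'|\le1,\quad|\chi_D''|\le\tfrac32,\quad\chi_D(a)\ge\frac a{1+a^2/4}\ge0.64a\ \text{ on }[0,\tfrac32].\tag6$$

If $|\mathbb EY-a|\le1$, then (2) follows from (5) and Taylor's formula. Otherwise its left side is at most $2+|\mathbb EY-a|\le3(\mathbb EY-a)^2$. □

### A.3 Proof of Theorem 1

Since $\mathcal E\ge\sqrt\alpha\,G/b_1$, each iteration has at most $J$ rounds. By (3), the total number of draws is at most $T(dN_0+JN)\le f/10$.

The first $3f$ weights equal $U\ge1$. Hence $U\le1/(3\alpha)$ and $\sqrt\alpha(U-1)\le\mathrm{sd}(u)$. The latter gives

$$\sqrt\alpha\,(U\sigma+G\kappa)\le\mathcal E.\tag7$$

Fix an iteration, and write $g=\nabla\mathcal L(w_k)$ and $g_i=\nabla\mathcal L_i(w_k)$.

**A) The medians.** Given the past, a draw in step 1 reaches a new correct worker and returns a value within $3\delta$ of $\partial_j\mathcal L(w_k)$ with probability at least
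$$\tfrac89(1-\alpha)-\alpha/10>0.6.$$
By Azuma–Hoeffding, each median misses this range with probability at most $e^{-N_0/50}$. With probability at least $1-p/2$, therefore, $\|c-g\|_\infty\le3\delta$ in all iterations. In particular, $|\theta_v-\langle v,g\rangle|\le R$ after step 2.

A block $\xi^{(i)}$ of a correct worker $i$ has mean $g_i$. For every unit vector $v$,

$$\operatorname{Var}\langle v,\xi^{(i)}\rangle\le\frac d{\ell_i}\sum_jv_j^2\rho_{ij},\qquad \rho_{ij}=\frac1s\sum_{x\in\mathcal S_i}(\partial_jl(w_k,x)-c_j)^2.\tag8$$

Assumption 3 and the bound on $c$ give $\frac1n\sum_{i\in\mathcal C}\rho_{ij}\le10\delta^2$.

**B) The observed scores.** Fix a round and a direction $v$. Let $\psi_i$ be the expected score of a correct worker $i$ if it were contacted in this round. Set $\Psi=\frac1n\sum_{i\in\mathcal C}\psi_i$.

The conditional expected score of a faulty worker lies in $[-1,1]$. For a Byzantine worker this holds because $|S_1|\le1$. For a poisoned worker it follows from Lemma 2, since its blocks are i.i.d.

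At most $f/10$ workers have been used, and $|\psi_i|\le1$. The conditional expected score of each draw is thus within $1.1\alpha$ of $\Psi$. By Azuma–Hoeffding, the average score is within $1.2\alpha$ of $\Psi$, except with probability $2\exp(-N\alpha^2/(200\cdot9^D))$. With probability at least $1-p/2$, this holds for all directions, rounds and iterations.

**C) The sign of the score.** Work on the events of A and B. Let $\Delta=\langle v,g\rangle-\theta_v$, and suppose that $0.9R\le\Delta\le R$. Set
$$a_i=\lambda u_i\Delta\in[0,3/2],\qquad r_i=\langle v,g_i-g\rangle.$$
The variable $Y$ of worker $i$ has mean $a_i+\lambda u_ir_i$. Apply (2) with depth $D_i$ at $a_i$, sum over $\mathcal C$, and divide by $n$. There are three contributions.

*Main term.* Since $\frac1n\sum_{\mathcal C}u_i\ge1-\alpha U\ge2/3$, inequality (6) gives
$$\frac1n\sum_{\mathcal C}\chi_{D_i}(a_i)\ge0.64\cdot4.05\alpha\cdot\tfrac23=1.728\alpha.$$

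*Linear term.* By (6), $|u_i\chi_{D_i}'(a_i)-1|\le|u_i-1|+6.75\alpha u_i$. Also $\sum_{\mathcal C}r_i=0$ and $\frac1n\sum_iu_i^2\le U\le1/(3\alpha)$. Cauchy–Schwarz and Assumption 4 give
$$\Big|\frac\lambda n\sum_{\mathcal C}u_i\chi_{D_i}'(a_i)r_i\Big|\le\lambda\sigma\big(\mathrm{sd}(u)+4\sqrt\alpha\big)\le4\lambda\mathcal E\le0.18\alpha.$$

*Remainder.* We have $\ell_iD_i^2\ge\beta_i/2$ and $u_i^2\le\kappa^2\beta_i$. By (8) and (7), the remainder is at most
$$5\lambda^2(U^2\sigma^2+20G^2\kappa^2)\le100\lambda^2\mathcal E^2/\alpha\le0.2025\alpha.$$

Thus $\Psi>1.3\alpha$, and the average score is positive. Symmetrically, it is negative if $-R\le\Delta\le-0.9R$. If $|\Delta|<0.9R$, either move leaves an error of at most $0.95R$. In every case, the round preserves $|\Delta|\le R$.

**D) Descent.** When the loop ends, $R\le100\mathcal E$. Step 4 then gives $|\langle v,\hat g_k-g\rangle|\le200\mathcal E$ on the net, so $\|\hat g_k-g\|\le\varepsilon:=400\mathcal E$. By smoothness,
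$$\mathcal L(w_{k+1})\le\mathcal L(w_k)-\frac{\|\nabla\mathcal L(w_k)\|^2}{2L}+\frac{\varepsilon^2}{2L}.$$
Summing gives $\min_k\|\nabla\mathcal L(w_k)\|\le\sqrt{2LF_0/T}+\varepsilon$. Selecting by $\|\hat g_k\|$ adds at most $2\varepsilon$.

Under Assumption 2, substitute $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\mathcal L^*)$ and unroll the recursion. □

### A.4 Proof of Proposition 1

We use the following result of [10]. Take $N$ i.i.d. vectors with covariance $\Sigma$, and let an adversary replace a fraction $\epsilon$ of them, with $\epsilon$ below an absolute constant. With probability $1-\tau$, a polynomial-time algorithm estimates the mean within
$$O\Big(\sqrt{\operatorname{tr}\Sigma/N}+\sqrt{\|\Sigma\|\,(\epsilon+\ln(1/\tau)/N)}\Big),$$
provided that $\ln(1/\tau)/N$ is below an absolute constant.

Use the weights for $K=Af$ and $D=1$, and put $\mathcal E=\mathcal E_{Af}(1)$. Then $\alpha U\le1/A$, and (7) holds. After step 1, set $\theta=c$ and repeat the following $J$ times. Make $N=\lceil C(d+\ln(2JT/p))/\alpha\rceil$ draws, form the vectors $u_i(\xi^{(i)}-\theta)$, and add their robust mean to $\theta$. The hypothesis keeps the total number of draws below $f/10$.

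Compare these vectors with ideal ones, in which correct workers always answer and faulty workers contribute zero. The ideal vectors are i.i.d. given the start of the round. By a Chernoff bound, at most $2\alpha N$ vectors differ, except with probability $p/(4JT)$.

The ideal mean is $\frac1n\sum_{\mathcal C}u_i(g_i-\theta)$. Its distance from $g-\theta$ is at most $\|g-\theta\|/A+\sigma\,\mathrm{sd}(u)$. By (8) and (7),
$$\|\Sigma\|\le2U\|g-\theta\|^2+2U^2\sigma^2+10G^2\kappa^2\le\frac{2\|g-\theta\|^2/A+10\mathcal E^2}{\alpha}.$$
Taking $\tau=p/(4JT)$, the new error is $O(A^{-1/2})\|g-\theta\|+O(\mathcal E)$. For large $A$, the first coefficient is at most $1/2$. After $J$ rounds the error is $O(\mathcal E)$. Set $\hat g_k=\theta$ and conclude as in A.3(D). □

### A.5 Proof of Theorem 2

Take $l(w,x)=\frac\mu2\|w\|^2-\langle w,x\rangle$ with $x\in\mathbb R^d$. A query then amounts to reading one entry of the worker's $s\times d$ data table. If $\bar x$ is the mean of the correct data, then $\nabla\mathcal L(w)=\mu w-\bar x$ and $\mathcal L-\mathcal L^*=\|\nabla\mathcal L\|^2/(2\mu)$. Assumptions 1 and 2 hold whenever $\|\bar x\|\le\mathcal E$.

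Suppose that the entries of a table are i.i.d. given a hidden parameter. Adaptive reading is then equivalent to revealing the next value of a *tape* of such variables whenever a new entry is requested.

**Lemma 3.** *Let $0<\epsilon\le1/2$, $r=\min\{b,D^*\}$ and $q=\epsilon/(50br)$. A worker with budget $b$ can be set up in two random ways, called worlds 0 and 1, with these properties.*

- *In each world, it is faulty with probability at most $\epsilon$.*
- *Given that it is correct, its table is zero in world 0, and has i.i.d. Bernoulli$(q)$ entries in world 1.*
- *Its tapes of length $b$ in the two worlds are within total variation distance $n^{-2}$.*

*Proof.* **Byzantine case.** There is no fault in world 1. In world 0, draw a Bernoulli$(q)$ tape in advance. If it is nonzero, which has probability at most $bq\le\epsilon$, the worker is faulty. It then answers from the tape, consistently on repeated entries. The two tape laws are equal.

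**Poisoning case.** Let $\Lambda=r/(50b)$, so that $q=\epsilon\Lambda/r^2$. For a polynomial $H$ of degree at most $r$, Markov's inequality for derivatives states that $\|H'\|_\infty\le2r^2\|H\|_\infty/\Lambda$ on $[0,\Lambda]$. Hence $|H(q)-H(0)|\le2\epsilon\|H\|_\infty$.

By the Hahn–Banach and Riesz theorems, this functional is integration against a signed measure $\tau$ on $[0,\Lambda]$ of norm at most $2\epsilon$. Taking $H=1$ shows that $\tau^+$ and $\tau^-$ have a common mass $\gamma\le\epsilon$. The probability measures
$$\frac{\mathrm{Dirac}_0+\tau^+}{1+\gamma}\qquad\text{and}\qquad\frac{\mathrm{Dirac}_q+\tau^-}{1+\gamma}$$
have the same first $r$ moments. Draw $y$ from the first in world 0 and from the second in world 1. Fill the table with i.i.d. Bernoulli$(y)$ entries. The worker is poisoned when $y$ comes from $\tau^\pm$.

The probability $H(y)$ of any tape event is a polynomial of degree at most $b$. If $r=b$, the tape laws are equal. Otherwise $r\ge\ln n$. Differentiating the product Bernoulli law gives $|H^{(k)}|\le(2b)^k$ on $[0,1]$. On $[0,\Lambda]$, the Taylor remainder after degree $r$ is thus at most
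$$\frac{(2b\Lambda)^{r+1}}{(r+1)!}\le(e/25)^{r+1}\le9^{-r-1}.$$
The two probabilities of the event differ by at most $2\cdot9^{-r-1}\le n^{-2}$. □

Put $\varphi=\mathcal E-\sqrt\alpha\,\sigma$ and $\mathbf e=\mathbf1/\sqrt d$.

**A) The case $\varphi\le8\sqrt\alpha\,\sigma$.** We use the construction of [13]. Give $f$ workers copies of the point $\sigma\mathbf e/\sqrt\alpha$, and give the others zeros. If those $f$ workers are faulty, then $\bar x=0$. If nobody is faulty, then $\bar x=\sqrt\alpha\,\sigma\mathbf e$.

Both instances satisfy the assumptions and produce the same answers. On one of them, the gradient norm is at least $\sqrt\alpha\,\sigma/2\ge\mathcal E/18$ with probability at least $1/2$. From now on, assume that $\varphi>8\sqrt\alpha\,\sigma$.

**B) The dual solution.** The objective in (1) is a sum of two seminorms. Use the inner product $\frac1n\sum_iu_ih_i$. At a minimizer $u$, the two seminorms have subgradients $h'$ and $h$ whose sum is a constant vector. Pairing with $u$ shows that the constant is $\varphi$.

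The vector $h'$ has mean zero and $\mathrm{sd}(h')\le\sigma$. The vector $h$ lies in the dual unit ball of the second seminorm. Therefore

$$\bar h=\varphi,\qquad\mathrm{sd}(h)\le\sigma,\qquad\bar\pi\le1,\quad\text{where }\pi_i=\frac{|h_i|\sqrt{\min\{\beta_i,\beta_f\}}}{\sqrt\alpha\,G}.\tag9$$

Replacing $h$ by $|h|$ and scaling it down to mean $\varphi$ preserves (9). We may thus assume that $h\ge0$.

**C) Two worlds.** Let $m_i=h_i/(100\sqrt d)$ and $\epsilon_i=\alpha\pi_i/8$. Correct tables will be zero in world 0. In world 1, the entries of a correct worker $i$ will have mean $m_i$. Set up the workers independently as follows.

- If $i\le f$ or $\epsilon_i>1/2$, the correct table in world 1 is constant and equal to $m_i$. In both worlds, the worker holds either this table or the zero table, each with probability $1/2$. It is faulty when it holds the table of the other world.
- Otherwise, if $h_i=0$, the worker is correct and holds zeros.
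- Otherwise, apply Lemma 3 with $\epsilon_i$ and $q_i=\epsilon_i/(50\beta_i)$. Multiply all entries by $M_i=m_i/q_i=4\delta\sqrt{\beta_i/\alpha}$.

For any algorithm, the transcripts of the two worlds are within total variation distance $1/n$. In each world, the expected number of faults is at most $f/2+\sum_i\epsilon_i\le5f/8$. By Chebyshev's inequality, it exceeds $f$ with probability at most $5/f$. Outside this event, world 0 satisfies all the assumptions, with $\bar x=0$.

**D) World 1 satisfies the assumptions.** Generate a correct table for every worker, independently of the fault set. Let $Z_{itj}$ be its entries minus $m_i$, and let $V_i$ be their variance. Let $Z_i\in\mathbb R^d$ be the average of the $s$ centered rows. For constant tables, put $M_i=0$.

We have $V_i\le M_im_i\le\delta^2\pi_i/25$. Nonconstant tables have $\pi_i\le4/\alpha$, and all workers have $\beta_i\le sdD^*$. Hence
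$$\bar V\le\delta^2/25,\qquad V_i\le\delta^2/\alpha,\qquad M_i^2\le16\delta^2sdD^*/\alpha.$$
Also $\mathbb EZ_{itj}^4\le M_i^2V_i$. Each of the following events fails with probability $O(d^2D^*/f)$.

1. For every $j$, $\frac1{ns}\sum_{i,t}Z_{itj}^2\le\delta^2/5$. Each such average has mean $\bar V$ and variance $O(\delta^4dD^*/f)$. Apply Chebyshev's inequality and a union bound.
2. $\|\frac1n\sum_iZ_iZ_i^\top\|\le\delta^2/(5s)\le\sigma^2/5$. This matrix has mean $(\bar V/s)I$. Its expected squared Frobenius deviation is at most
$$\frac1{n^2}\sum_i\mathbb E\|Z_i\|^4\le\frac1{n^2}\sum_i\Big(\frac{4d^2V_i^2}{s^2}+\frac{dM_i^2V_i}{s^3}\Big)=O\Big(\frac{\delta^4d^2D^*}{s^2f}\Big).$$
3. $\|\frac1n\sum_{\mathcal C}Z_i\|\le\varphi/800$. The expected square of the left side is at most $d\sigma^2/(25n)$, while $\varphi^2>64\alpha\sigma^2$.

Since $f\ge Cd^2D^*$, these events and the bound of $f$ faults hold together with probability at least $9/10$. Assume that they hold.

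A variance is at most the second moment about any point. Use the point $\varphi\mathbf e/100$ and the bound $|\mathcal C|\ge n/2$. The left sides of Assumptions 3 and 4 are then at most, respectively,
$$4\Big(\frac{\sigma^2}{10^4d}+\frac{\delta^2}5\Big)\le\delta^2\qquad\text{and}\qquad4\Big(\frac{\sigma^2}{10^4}+\frac{\sigma^2}5\Big)\le\sigma^2.$$

By (9) and Cauchy–Schwarz, the average of $h$ over $\mathcal C$ is within $2\sqrt\alpha\,\sigma\le\varphi/4$ of $\varphi$. With event 3, this gives $\|\bar x-\varphi\mathbf e/100\|\le\varphi/200$. Hence $\varphi/200\le\|\bar x\|\le\mathcal E$.

**E) Conclusion.** If $\|\mu\hat w\|\ge\varphi/400$, the gradient norm is at least $\varphi/400$ in world 0. Otherwise it is at least $\varphi/400$ in world 1, on the events above. In one of the worlds, therefore, the instance is valid and the gradient norm is at least $\varphi/400\ge\mathcal E/450$ with probability at least
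$$\frac12-\frac1{2n}-\frac1{10}\ge\frac13.$$
By averaging, some fixed valid instance has this property. □

### A.6 Proof of Theorem 3

Put $\gamma=\alpha/(1-\alpha)$.

**A) Separated pairs can be tested.** Suppose that $\mathbb E_PH-\mathbb E_QH>\gamma$.

In the Byzantine model, run the tree $H$ on each worker. In the poisoning model, write $H=\sum_{a=1}^MH_a$, where each $H_a$ reads at most $b$ entries. For each worker, evaluate $MH_a$ at an independent uniform $a$. Given the table, this bounded statistic has mean $H\in[0,1]$.

In both cases, under $P$, the average statistic is within $o(1)$ of the interval $(1-\alpha)\mathbb E_PH+[0,\alpha]$ with probability tending to one. This interval is disjoint from the one for $Q$.

Test every separated pair on its own group of workers. Output $w^*(Q)$ for a law $Q$ that loses no test. With probability tending to one, the true law $P$ wins all its tests. Such a $Q$ then exists and is not separated from $P$, so the error is at most $\omega$.

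It remains to show that any pair with $\mathrm{adv}_b(P,Q)\le\gamma$ can produce identically distributed transcripts. The triangle inequality then gives the lower bound $\omega/2$.

**B) Byzantine workers.** A history $h$ is a sequence of at most $b$ pairs of a query and an answer. Call a nonnegative function $F$ on histories a *flow* if
$$\sum_aF(h,q,a)=F(h)$$
for every query $q$ and every history of length less than $b$. Its mass is $F(\emptyset)$. A flow of mass one is an answering strategy: answer $a$ with probability $F(h,q,a)/F(h)$. The probability $P(h)$ that a correct table agrees with $h$ is such a flow.

Define $V(h)=(P(h)-Q(h))_+$ at length $b$, and $V(h)=\max_q\sum_aV(h,q,a)$ at smaller lengths. Backward induction gives $V(\emptyset)=\mathrm{adv}_b(P,Q)\le\gamma$.

Build a flow $F\ge V$ of mass $\gamma$, starting from the root. For each query, give every child its value of $V$, and give any surplus to one child. Then $F'=F+Q-P$ obeys the conservation rule and is nonnegative at length $b$. It is therefore also a flow of mass $\gamma$.

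Let faulty workers independently follow $F'/\gamma$ under $P$, and $F/\gamma$ under $Q$. Each worker then behaves according to the same flow, $(1-\alpha)(P+F')=(1-\alpha)(Q+F)$.

**C) Poisoned workers.** Equip the functions of degree at most $b$ with the supremum norm. The functional $H\mapsto\mathbb E_PH-\mathbb E_QH$ vanishes on constants and has norm $2\,\mathrm{adv}_b(P,Q)$. By Hahn–Banach, it is represented by a signed measure $\tau$ on tables whose two parts have equal mass, at most $\gamma$.

Add a common measure to both parts so that each has mass $\gamma$. Draw poisoned tables from $\tau^-/\gamma$ under $P$, and from $\tau^+/\gamma$ under $Q$. The resulting laws $(1-\alpha)(P+\tau^-)$ and $(1-\alpha)(Q+\tau^+)$ agree on every function of $b$ entries. They therefore agree on every history. □

### A.7 Proof of Corollary 2

We use two published results.

- For every $\eta>0$, there is a constant $q$ with the following property [3, 20]. For infinitely many $m$, some partial Boolean function on $\{0,1\}^m$ has a $q$-query quantum algorithm with error at most $1/10$, while bounded-error randomized algorithms need $\Omega(m^{1-\eta/2})$ queries.
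- The acceptance probability of a $q$-query quantum algorithm is a polynomial $H$ of degree at most $2q$, with values in $[0,1]$ on the whole cube [4].

Set $d=m+1$ and $b=\lfloor d^{1-\eta}\rfloor$. For large $m$, there are laws $P$ on the 1-inputs and $Q$ on the 0-inputs for which every tree of depth $b$ has advantage at most $\alpha/2$. Otherwise, the minimax theorem gives a randomized tree whose acceptance probability on every 1-input exceeds that on every 0-input by at least $\alpha/2$. Repeating it $O(\alpha^{-2})$ times would contradict the randomized lower bound.

Append an independent bit that is Bernoulli$(\alpha/2)$ under $P$ and zero under $Q$. The tree advantage is now at most $\alpha$. The two means, which are the population minimizers, are at least $\alpha/2$ apart. A partial derivative reveals exactly one bit, so Theorem 3 gives a Byzantine floor of at least $\alpha/4$.

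Under poisoning, take $b_0=2q$. We have $\mathbb E_PH-\mathbb E_QH\ge0.8$, while $\alpha/(1-\alpha)\le1/3$. The Fourier expansion of $H$ has at most $d^{2q}$ terms, each bounded by one. By Hoeffding's inequality, the test in A.6(A) identifies the law with probability at least $9/10$ from $O(d^{4q})$ workers. The server outputs the mean of that law. □
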